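\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}

\title{Lengthening a seasonal record: sharp sample amplification\\ in regular seasonal hidden Markov models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Given $J$ consecutive years of a seasonal time series, can we produce $J+m$ years that no test distinguishes from a real record? We study this question for seasonal hidden Markov models with period $T$ and $q$ free parameters on each day of the year. The number of states is known, the transition matrices are uniformly positive and invertible, and the emission distributions are uniformly linearly independent members of a regular parametric family. Let $T\to\infty$ with $\log J\le T^{o(1)}$ and $m\sqrt{qT}/J\to\tau$. If $m$ exceeds a fixed power of $\log(JT)$, we prove that the minimax total variation error converges to $2\Phi(\tau/\sqrt8)-1$. For smaller $m$, we determine it up to a factor $2$ on $\tau$. In particular, one year can be added with vanishing error if and only if $J/\sqrt T\to\infty$. When $\sqrt T\ll J\ll T$, every method that keeps the record and appends a simulated year has worst-case error tending to one.

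\section{Introduction}

A \emph{seasonal hidden Markov model} (SHMM) is a hidden Markov model whose transition matrices and emission distributions are $T$-periodic in time. We call a time step a day and a period a year. Touron \cite{touron} proved that these models are identifiable up to a relabelling of the states on each day, building on \cite{gcr,hkz}. He also proved that the maximum likelihood estimator is consistent when $T$ is fixed and the number $J$ of years tends to infinity. Consistency in the presence of polynomial trends was obtained in \cite{lt}.

\paragraph{Motivation}
The model of \cite{touron} was designed as a stochastic weather generator. Its purpose is to supply more years of realistic weather than have been observed, and it is validated by comparing a list of statistics on real and simulated series. Consistency does not say how far this purpose can be met. Moreover, records usually contain fewer years than there are days in a year: in \cite{touron}, $J=66$ and $T=365$.

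We consider the strongest form of validation. An \emph{amplifier} receives $J$ years and returns $J+m$ years, and it may reuse and rearrange the observations. Its error is the total variation distance between its output and a real record of $J+m$ years. A small error means that the output passes every test, even one designed by someone who knows the true parameter. The minimax error is Le Cam's deficiency between the two records. Thus it is also the largest reduction in Bayes risk that $m$ further years of observation can bring, over all problems with a loss in $[0,1]$.

For independent observations in fixed dimension, this deficiency was studied by Le Cam \cite{lecam}, Helgeland \cite{helgeland} and Mammen \cite{mammen}, and it is of order $m/J$. In high dimension the problem is called \emph{sample amplification} \cite{agsv,aghsv}; see \cite{fkmt} for a recent use. Axelrod et al.\ \cite{aghsv} show that about $J/\sqrt D$ observations can be added in many product models with $D$ parameters, and in exponential families when $J$ is large enough. They find the exact error in the Gaussian location model. Three obstacles prevent us from applying their methods.
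\begin{itemize}
\item Their amplifiers act on a low-dimensional sufficient statistic, or shuffle independent coordinates or independent observations. Here there is no such statistic, the days are dependent, and the output must be a single trajectory.
\item When $J\ll T$, the law of one year cannot be learned, so a whole simulated year is recognized as false.
\item The usual route to an exact constant is a Gaussian approximation of the whole experiment. As noted in \cite{aghsv}, this route needs a sample size at least of the order of the dimension. We want the dimension to be almost as large as $J^2$.
\end{itemize}

\paragraph{Our contribution}
We work under quantitative versions of the positivity, invertibility and linear independence assumptions of \cite{touron}, with a regular parametric emission family and no constraint linking different days. The model then has $D=qT$ parameters. We let $T\to\infty$ with $\log J\le T^{o(1)}$. Theorem \ref{main} shows that the threshold for amplification is $m\asymp J/\sqrt D$. It also gives the exact limit of the error as soon as $m$ exceeds a power of $\log(JT)$. This limit depends on the model only through $q$. To our knowledge, an exact limit with more parameters than observations is new even for general regular product models, which correspond to a single hidden state. Theorem \ref{append} shows that fitting a model and appending simulated years already fails beyond $m\asymp J/D$.

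Our amplifier cuts the synthetic years into short seasons and hides each season in its own randomly chosen year. The seasons are nested from the two ends of the year towards its middle, so that the displaced real data still form one trajectory. In each season, all synthetic copies but one are drawn so that their scores nearly cancel. The last copy is tilted to correct the estimation error of all of them.

Several ingredients come from earlier work. Hiding synthetic observations at random positions, and deriving lower bounds from Bayes risks, come from \cite{agsv,aghsv}. The rule that makes the scores cancel adapts the self-balancing walk of Alweiss, Liu and Sawhney \cite{als}. Cutting and rejoining a time series is the principle of the matched-block bootstrap \cite{carlstein}. The last step of our lower bound is an information spectrum argument in the style of \cite{vh}.

\paragraph{Outline}
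Section \ref{sec2} describes the model, states the results and gives examples. Section \ref{sec3} constructs the amplifier and proves the upper bounds. Section \ref{sec4} proves the lower bounds.

\section{Amplification result}\label{sec2}

\subsection{Model description}

Let $K\ge1$ and let $\mathsf Y$ be a Polish space. Let $(\nu_\eta)_{\eta\in H}$ be probability measures on $\mathsf Y$ with positive densities $f_\eta$ with respect to a common $\sigma$-finite measure. The set $H\subset\R^e$, $e\ge1$, is compact and convex. The parameter of day $t$ is
\[
\theta_t=(Q(t),\eta_{1,t},\dots,\eta_{K,t}),
\]
where $Q(t)$ is a $K\times K$ transition matrix. Dropping the last column of $Q(t)$, we regard $\theta_t$ as a point of $\R^q$, with $q=K(K-1)+Ke$. We extend $\theta=(\theta_1,\dots,\theta_T)$ periodically and put $D=qT$.

The hidden chain moves from $X_t$ to $X_{t+1}$ according to $Q(t)$, and $X_1$ follows the stationary law of $Q(1)\cdots Q(T)$. Given the chain, the $Y_t$ are independent, and $Y_t$ has law $\nu_{\eta_{k,t}}$ if $X_t=k$. We write $\pi(t)$ for the law of $X_t$ and $\PP^J_\theta$ for the law of $(Y_1,\dots,Y_{JT})$.

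Fix $\alpha,\gamma\in(0,1)$ and a bounded measurable map $\phi:\mathsf Y\to\R^M$ with $\phi_1=1$. Let $O_t$ be the $M\times K$ matrix whose $k$-th column is $\int\phi\,d\nu_{\eta_{k,t}}$. We make the following assumptions.

\begin{description}
\item[(A1)] The function $\eta\mapsto\log f_\eta(y)$ is of class $C^3$. Its partial derivatives of orders $1$ to $3$ are bounded on $H$ by a function $\bar s(y)$, and $\sup_\eta\int\exp(\bar s^{\,c_0})\,d\nu_\eta<\infty$ for some $c_0>0$.
\item[(A2)] For all $\eta,\eta'\in H$, $\ \left|\int\phi\,d\nu_\eta-\int\phi\,d\nu_{\eta'}\right|\ge\gamma|\eta-\eta'|$.
\item[(A3)] The parameter space is $\Theta^T$. Here $\Theta$ is the set of all $\theta_t$ such that the entries of $Q(t)$ are at least $\alpha$ and the $K$-th singular values of $Q(t)$ and $O_t$ are at least $\gamma$. The set $\Theta$ has non-empty interior in $\R^q$.
\end{description}
These objects do not depend on $T$, $J$ or $m$. The letters $c$ and $C$ denote positive constants that depend only on them, and on the limit $\tau$ introduced below when it is finite.

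\subsection{Identifiability}

We need a Lipschitz form of Theorem 1 in \cite{touron}. The proof follows the same spectral idea \cite{hkz}. Let
$\Gamma_t=\E_\theta[\phi(Y_{t-1})\otimes\phi(Y_t)\otimes\phi(Y_{t+1})]$, which is $T$-periodic in $t$. Relabelling the states separately on each day of the year preserves $\Theta^T$ and the law of the observations.

\begin{lem}\label{ident}
Let $\theta,\theta'\in\Theta^T$ and $\Delta_t=|\Gamma_t-\Gamma'_t|$. After a suitable relabelling of $\theta'$, we have for all $t$
\[
|\theta_t-\theta'_t|+|\pi(t)-\pi'(t)|\le C(\Delta_t+\Delta_{t+1}).
\]
\end{lem}

\begin{proof}
Put $A=O_{t-1}\diag(\pi(t-1))Q(t-1)$ and $B=Q(t)O_{t+1}^\top$, so that $\Gamma_t(\cdot,b,\cdot)=A\diag(O_t(b,\cdot))B$. The entries of $\pi(t-1)$ are at least $\alpha$. Hence $A$ has a bounded left inverse $A^+$, and $B$ has a bounded right inverse $B^+$. The bounded matrices $Z=A^+A'$ and $Z'=B'B^+$ satisfy
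\[
Z\diag(O'_t(b,\cdot))Z'=\diag(O_t(b,\cdot))+O(\Delta_t),\qquad 1\le b\le M.
\]
Taking $b=1$ gives $ZZ'=I+O(\Delta_t)$. If $\Delta_t$ is below a small constant, then $|\det Z|\ge c$ and $Z'=Z^{-1}+O(\Delta_t)$. Therefore
\[
Z_{kl}\,\big(O'_t(b,l)-O_t(b,k)\big)=O(\Delta_t)\quad\text{for all }b,k,l.
\]
By Leibniz's formula, some permutation $\sigma$ satisfies $|Z_{k\sigma(k)}|\ge c$ for all $k$. Relabelling day $t$ by $\sigma$ gives $|O_t-O'_t|\le C\Delta_t$. This bound is trivial when $\Delta_t$ is not small. By (A2), it carries over to the $\eta_{k,t}$.

Finally, $\Gamma_t(1,\cdot,\cdot)=O_t\diag(\pi(t))Q(t)O_{t+1}^\top$. So the two matrices $\diag(\pi(t))Q(t)$ differ by $O(\Delta_t+\Delta_{t+1})$. Summing and then normalizing their rows gives the result.
\end{proof}

\subsection{Amplification}

An amplifier is a Markov kernel $\A$ from $\mathsf Y^{JT}$ to $\mathsf Y^{(J+m)T}$ that does not depend on $\theta$. We write $\|P-P'\|=\sup_E|P(E)-P'(E)|$, denote by $\Phi$ the standard normal distribution function, and define
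\[
\varepsilon_T(J,m)=\inf_{\A}\sup_{\theta\in\Theta^T}\big\|\PP^J_\theta\A-\PP^{J+m}_\theta\big\|,
\qquad G(\tau)=2\Phi\big(\tau/\sqrt8\big)-1,\qquad G(\infty)=1.
\]

\begin{theo}\label{main}
Assume (A1)--(A3). Let $T\to\infty$, and let $J,m\ge1$ depend on $T$ in such a way that
\begin{equation}\label{regime}
\log J\le T^{o(1)},\qquad \frac{m\sqrt D}{J}\longrightarrow\tau\in[0,\infty].
\end{equation}
Then
\[
G(\tau)\le\liminf\varepsilon_T(J,m)\le\limsup\varepsilon_T(J,m)\le G(2\tau).
\]
Moreover, there is a constant $A_0$, depending only on the model, such that if $m\ge(\log JT)^{A_0}$, then
\[
\varepsilon_T(J,m)\longrightarrow G(\tau).
\]
\end{theo}

\begin{theo}\label{append}
Assume (A1)--(A3) and \eqref{regime} with $\tau<\infty$, and suppose that $mD/J\to\infty$. Let $\A$ be any sequence of amplifiers that return the observed record, unchanged, followed by $m$ further years. Then $\sup_\theta\|\PP^J_\theta\A-\PP^{J+m}_\theta\|\to1$.
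\end{theo}

\paragraph{Remarks}
\begin{itemize}
\item Take $m=1$ and $\log J\le T^{o(1)}$. By Theorem \ref{main}, applied along subsequences, $\varepsilon_T(J,1)\to0$ if and only if $J/\sqrt T\to\infty$. For $\sqrt T\ll J\ll T$, the best error tends to $0$, while that of any appending method tends to $1$.
\item $G(\tau)$ is also the limit of $\|\mathcal N(0,I_D/J)-\mathcal N(0,I_D/(J+m))\|$, which is the exact error in the Gaussian location model \cite{aghsv}. Theorem \ref{main} shows that this value persists in SHMM for $D$ as large as $J^2$ divided by a power of $\log J$.
\item We do not determine the exact limit for small $m$. The fixed-dimensional results of \cite{helgeland,mammen}, where lattice and Gaussian families behave differently, suggest that it depends on the model when $m$ is bounded.
\end{itemize}

\subsection{Applications}

Suppose that (A1) holds, that $\eta$ is identifiable with invertible Fisher information, and that some $K$ interior points of $H$ give linearly independent distributions. Then (A2) and (A3) hold for suitable $\phi$, $\alpha$ and $\gamma$. Indeed, for each $\eta$ and each direction, the mean of the sign of the score in that direction has a non-zero directional derivative at $\eta$. By compactness, finitely many bounded functions make $\eta\mapsto\int\phi\,d\nu_\eta$ an immersion. Finitely many more make it injective, hence bi-Lipschitz, and give $O_t$ rank $K$ at the chosen points. This covers the following families.
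\begin{itemize}
\item Mixtures of a mass at zero and exponential distributions, used for rainfall in \cite{touron}, with weights bounded below and rates in disjoint compact intervals of $(0,\infty)$. Here $\bar s(y)=C(1+y^3)$. The other conditions follow from the linear independence of the functions $e^{-ry}$ and $ye^{-ry}$, $r>0$.
\item Gaussian distributions with mean and variance in a compact rectangle of $\R\times(0,\infty)$. Here $\bar s(y)=C(1+y^2)$.
\item Distributions on a finite set of at least $\max(K,2)$ points, with probabilities bounded below by a small constant.
\end{itemize}

\section{Construction of the amplifier}\label{sec3}

\subsection{Seasons and gaps}\label{prelim}

Until the end of Section \ref{sec4} we assume $\tau<\infty$, so that $J\ge c\sqrt T$ and $m=o(J)$. Let $\lambda=\log(JT)$. Both $J$ and $T$ eventually exceed every power of $\lambda$. We write $\Ot(x)$ for a quantity bounded by $\lambda^Cx$. We call a quantity \emph{negligible} if it is eventually smaller than every power of $1/(JT)$. All bounds are uniform in $\theta$.

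We first condition every $\nu_\eta$ on the set $\{\bar s\le\lambda^{2/c_0}\}$, whose complement has probability at most $Ce^{-\lambda^2}$. This changes the laws of the records by a negligible amount in total variation. From now on we work with this truncated model, but $\Gamma_t$ keeps its original meaning. For some constant $a\ge1$, the logarithms of the new emission densities have partial derivatives of orders $1$ to $3$ bounded by $\lambda^a$.

The density $p_\vartheta$ of the observations on an interval of at most $T$ days depends on a vector $\vartheta$, made of the initial hidden law and the parameters of these days. It is a sum of positive terms indexed by hidden paths. In each term, a given coordinate of $\vartheta$ enters at most one factor. Hence any partial derivative $\partial^j$ of order $j\in\{1,2,3\}$ satisfies
\begin{equation}\label{deriv}
|\partial^jp_\vartheta|/p_\vartheta+|\partial^j\log p_\vartheta|\le C\lambda^{aj}.
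\end{equation}
This holds on the convex set where the initial and transition probabilities are at least $\alpha$ and the emission parameters lie in $H$.

We use four scales, all of which are $\Ot(1)$:
\[
\ell=\lceil\lambda^2\rceil,\qquad w=\lceil\lambda^{2a+10}\rceil,\qquad\kappa=w^{10},\qquad m_*=\lceil\lambda\kappa\rceil .
\]
Divide the year into $2L$ \emph{seasons} of lengths between $w$ and $4w$, each preceded by a \emph{gap} of $\ell$ days. Thus $L\asymp T/w$. The first $J_0=\lfloor J/\lambda\rfloor$ years form the \emph{pilot}. The \emph{blocks} of a record are the pilot and the seasons of the later years. The \emph{bridge} $\beta_g$ of a gap $g$ is the conditional law of the observations in $g$ given the $\ell$ observations on each side.

Under the \emph{ideal law}, the blocks are independent and have their true marginal laws. Given the blocks, the gaps between them are drawn independently from their bridges.

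\begin{lem}\label{ideal}
For a record of at most $2J$ years, the total variation distance between the true law and the ideal law is negligible. The same holds without a pilot, if the first gap is conditioned on its right side only.
\end{lem}

\begin{proof}
Each $Q(t)$ contracts total variation by a factor $1-\alpha$. Hence the law of a block given the previous blocks is within $(1-\alpha)^\ell$ of its marginal law.

For the gaps we use the classical forgetting argument \cite{dmr}. Consider the window formed by $g$ and $\ell$ days on each side. Condition on the observations of the window outside $g$, and on the hidden states $x$ and $x'$ just before and just after the window. The conditional hidden process is a Markov chain. Its forward kernels do not depend on $x$, and for some non-negative vectors $b$ they have the form
\[
\frac{Q_{ij}b_j}{\sum_lQ_{il}b_l}\ge\alpha\frac{b_j}{\sum_lb_l}.
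\]
Its backward kernels do not depend on $x'$ and satisfy the same minorization. So changing $(x,x')$ changes the conditional law of the gap by at most $2(1-\alpha)^\ell$. The bridge is a mixture of these conditional laws, and so is the law of the gap given all blocks and all previous gaps. Summing over blocks and gaps gives a distance at most $CJT(1-\alpha)^\ell$.
\end{proof}

\subsection{The pilot estimator}

Estimate each $\Gamma_t$ by its empirical mean $\hat\Gamma_t$ over the years $2,\dots,J_0-1$. The terms of this mean are more than $\ell$ days apart, so they are independent up to a negligible error in total variation. By Hoeffding's inequality, $\max_t|\hat\Gamma_t-\Gamma_t|\le\lambda/\sqrt{J_0}$ outside an event of negligible probability.

Let $\tilde\theta$ minimize $\max_t|\hat\Gamma_t-\Gamma_t(\cdot)|$ over a sufficiently fine finite net of $\Theta^T$. By Lemma \ref{ident}, after relabelling $\theta$, we have outside the same event
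\begin{equation}\label{pilot}
\max_t\big(|\tilde\theta_t-\theta_t|+|\tilde\pi(t)-\pi(t)|\big)\le\lambda^2/\sqrt J .
\end{equation}
We analyse the amplifier conditionally on a pilot satisfying \eqref{pilot}. A tilde denotes a quantity computed from $\tilde\theta$. By \eqref{deriv}, applied to a window of $3\ell$ days,
\begin{equation}\label{bridge}
\Big|\frac{d\tilde\beta_g}{d\beta_g}-1\Big|\le\delta:=\frac{C\lambda^{a+4}}{\sqrt J},\qquad\text{and so}\quad\delta^2=o(w/J).
\end{equation}

For $1\le k\le L$, the seasons numbered $k$ and $2L+1-k$ form \emph{level} $k$. The observations of one year in these two seasons form a \emph{row} of the level. Under the ideal law, each level contains $J_1=J-J_0$ independent rows with a common law $p$, and the levels are independent.

Fix a level. Its law $p$ is the product of two season laws. Let $\vartheta$ be the concatenation of their parameters, and let $s$ be the score at $\tilde\vartheta$. Diagonalize $\int ss^\top d\tilde p$, and keep the orthonormal eigenvectors $e_1,\dots,e_d$ whose eigenvalues $\zeta_1,\dots,\zeta_d$ are at least $1/w$. Put $S=(e_j\cdot s/\sqrt{\zeta_j})_{j\le d}$. Then
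\begin{equation}\label{S}
\int S\,d\tilde p=0,\qquad\int SS^\top d\tilde p=I_d,\qquad|S|\le w^2,\qquad d\le Cw .
\end{equation}
The dimensions $d_k$ of the levels satisfy $\sum_kd_k\le q(T-2L\ell)+2LK\le D$.

Let $u=d\tilde p/dp$, $h=\int S\,dp$ and $r=1/u-1-S\cdot h$. We claim that
\begin{equation}\label{resid}
\sup|u-1|+|h|=\Ot(J^{-1/2}),\qquad\int r^2d\tilde p=o(w/J).
\end{equation}
The first bound follows from \eqref{deriv} and \eqref{pilot}. These also give $1/u-1=s\cdot(\vartheta-\tilde\vartheta)+\Ot(1/J)$. The discarded eigenvectors contribute at most $|\vartheta-\tilde\vartheta|^2/w\le C\lambda^4/J$ to the squared norm of the linear term. Since $r$ is the residual of the orthogonal projection of $1/u-1$ on the span of $S$ in $L^2(\tilde p)$, the second bound follows.

\subsection{Amplifying one level}\label{onelevel}

In this subsection and the next, $1\le m\le2m_*$ and $N=J_1+m$. We create $m$ synthetic rows $\xi_1,\dots,\xi_m$ and choose their positions as follows.
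\begin{enumerate}
\item Set $Z_0=0$. For $j=1,\dots,m-1$, draw $\xi_j$ with density $1-S\cdot Z_{j-1}/\kappa$ with respect to $\tilde p$, and put $Z_j=Z_{j-1}+S(\xi_j)$. If $|Z_{j-1}|>\kappa/w^2$, use the density $1$ instead.
\item Let $\bar S$ be the mean of $S$ over the $J_1$ real rows. Independently of step 1, draw $\xi_m$ with density $1+mS\cdot\bar S$ with respect to $\tilde p$. If $mw^2|\bar S|>1$, use the density $1$ instead.
\item Choose a uniformly random list $i=(i_1,\dots,i_m)$ of distinct positions in $\{1,\dots,N\}$. Put $\xi_j$ at position $i_j$. Put the real rows at the other positions, in an order that does not depend on the data.
\end{enumerate}
By \eqref{S}, all these functions are probability densities. Let $\rho_i$ be the density of the output given $i$, with respect to $p^{\otimes N}$. It does not depend on the order chosen for the real rows. With $\avg$ denoting the uniform average, put
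\[
R=\avg_i\rho_i,\qquad\omega_l=\avg_i\rho_i\mathbf 1_{\{l\in i\}}\quad(1\le l\le N).
\]
Define $v_0=0$, $v_j=1+(1-2/\kappa)v_{j-1}$ and $\bar m=m+1+v_{m-1}$. Since $0\le v_j\le\min(j,\kappa/2)$,
\begin{equation}\label{mbar}
m\le\bar m\le\min(2m,\ m+1+\kappa/2).
\end{equation}

\begin{lem}\label{level}
Under $p^{\otimes N}$, we have $R=1+U+U'$, where $U$ and $U'$ are centred and
\[
\E U^2=\frac{\bar m^2d}{2J^2}+o\Big(\frac{m^2w}{J^2}\Big),\qquad\E U^4=\Ot(J^{-4}),\qquad\E U'^2=o\Big(\frac{m^2w}{J^2}\Big).
\]
Moreover, $\E\omega_l^2\le Cm^2/N^2$ for every $l$.
\end{lem}

\begin{proof}
\emph{The first $m-1$ rows.} As long as the fallback in step 1 has not been used, the conditional mean of $S(\xi_j)$ given the past is $-Z_{j-1}/\kappa$. Thus $Z_j=\sum_{l\le j}(1-1/\kappa)^{j-l}\epsilon_l$, where the $\epsilon_l$ are martingale differences bounded by $2w^2$. The squared weights sum to at most $\kappa$. By Azuma's inequality in each coordinate, the fallback has probability at most $2md\exp(-\kappa/(8w^8d))$, which is negligible.

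All variables here are bounded by $\Ot(1)$, so the following identities hold up to negligible errors in $L^1$. First, $\E Z_j=0$, and hence $\xi_j$ has law $\tilde p$. Next,
\[
\E Z_jZ_j^\top=(1-2/\kappa)\,\E Z_{j-1}Z_{j-1}^\top+I_d=v_jI_d .
\]
Then
\[
\E[Z_j\mid\xi_j=x]=S(x)+\E\big[Z_{j-1}\big(1-S(x)\cdot Z_{j-1}/\kappa\big)\big]=(1-v_{j-1}/\kappa)S(x).
\]
Therefore, for $j<j'\le m-1$, the pair $(\xi_j,\xi_{j'})$ has density
\[
1+c_{jj'}S(x)\cdot S(x'),\qquad c_{jj'}=-\kappa^{-1}(1-1/\kappa)^{j'-j-1}(1-v_{j-1}/\kappa),
\]
with respect to $\tilde p^{\otimes2}$. By boundedness, the errors in these densities are also negligible in $L^2$. Induction on $j'$ gives $\sum_{j<j'}c_{jj'}=-v_{j'-1}/\kappa$, and hence
\begin{equation}\label{sumc}
m+\sum_{j<j'\le m-1}c_{jj'}=m+\frac{v_{m-1}-(m-1)}2=\frac{\bar m}2 .
\end{equation}

Let $F$ be the density of $(\xi_1,\dots,\xi_{m-1})$ with respect to $p^{\otimes(m-1)}$. Given the past, each $\xi_j$ has density at most $2u\le3$ with respect to $p$. So every $k$-dimensional marginal of $F$ is bounded by $3^k$.

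\emph{Reduction to a $U$-statistic.} By \eqref{resid} and Hoeffding's inequality, the fallback in step 2 has probability at most $\exp(-J/\lambda^C)$. With or without it, $|\rho_i|\le3^m\Ot(1)\le\exp(\lambda^C)$. Removing it therefore changes each $\rho_i$ by a negligible amount in $L^2$. After its removal, $R$ is the average, over all lists of $m+1$ distinct rows, of
\[
\Psi(x_1,\dots,x_{m+1})=F(x_1,\dots,x_{m-1})\,u(x_m)\big(1+mS(x_m)\cdot S(x_{m+1})\big).
\]
For $B\subset\{1,\dots,m+1\}$, let $\Psi_B$ be obtained by integrating the variables outside $B$ against $p$. Hoeffding's decomposition is $\Psi=\sum_B\psi_B$, where $\psi_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}\Psi_{B'}$ is centred in each of its variables. Here $\psi_\emptyset=1$ and $|\psi_B|\le4^{|B|}\Ot(1)$. For $|B|=k$, the average of $\psi_B$ over distinct rows has $L^2$ norm at most $\binom Nk^{-1/2}\|\psi_B\|_2$.

\emph{Orders three and higher.} Since $\binom Nk\ge(N/(m+1))^k$ for $k\le m+1$, these terms have total $L^2$ norm at most
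\begin{equation}\label{high}
\Ot(1)\sum_{k\ge3}\big(4(m+1)^{3/2}N^{-1/2}\big)^k=\Ot(J^{-3/2}).
\end{equation}

\emph{Order one.} Up to negligible errors, $\psi_{\{j\}}=u-1$ for $j<m$. Also $\psi_{\{m\}}=u(1+mS\cdot h)-1$ and $\psi_{\{m+1\}}=0$. The sum of these functions is
\[
m\big(u(1+S\cdot h)-1\big)=-mur .
\]
By \eqref{resid}, its average over the $N$ rows has second moment $o(m^2w/J^2)$. We collect this term, the higher orders and the effect of the fallback in $U'$.

\emph{Order two.} Up to errors $\Ot(J^{-1/2})$ in $L^2$, we have $\psi_{\{j,j'\}}=c_{jj'}S(x)\cdot S(x')$ for $j<j'<m$, and $\psi_{\{m,m+1\}}=mS(x)\cdot S(x')$. The other components of order two are products of two components of order one, so they are $\Ot(1/J)$ in $L^2$. By \eqref{sumc}, the part $U$ of order two is a degenerate $U$-statistic whose symmetric kernel is
\[
\tfrac12\bar m\,S(x)\cdot S(x')+\Ot(J^{-1/2})\quad\text{in }L^2(p^{\otimes2}).
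\]
Hence $\E U^2=\binom N2^{-1}(\bar m^2d/4+o(1))$, which is the stated formula since $N\sim J$. The kernel is bounded by $\Ot(1)$, and only $O(N^4)$ terms in the expansion of $\E U^4$ are non-zero. This gives $\E U^4=\Ot(J^{-4})$.

\emph{The bound on $\omega_l$.} We have $\omega_l=N^{-1}\sum_{j\le m}R_{j,l}$, where $R_{j,l}$ is the average of $\rho_i$ over the lists with $i_j=l$. Given row $l$, this is again a $U$-statistic, up to the negligible effect of the fallback. Its mean is $\Psi_{\{j\}}$ evaluated at row $l$, which is at most $3$ in absolute value. The bound \eqref{high}, now summed from $k=1$, shows that its variance is $\Ot(1/J)$. Thus $\E R_{j,l}^2\le C$.
\end{proof}

\subsection{Assembling a single trajectory}

Apply Section \ref{onelevel} independently to each level. Let $E_k\subset\{1,\dots,N\}$ be the set of synthetic positions at level $k$. The output is the unchanged pilot followed by $N$ years, and position $l$ of a level is placed in the $l$-th of these years.

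We now specify the order of the real rows through bijections $\sigma_k:\{1,\dots,N\}\setminus E_k\to\{1,\dots,J_1\}$. Position $l$ of level $k$ receives the real row $\sigma_k(l)$.
\begin{itemize}
\item The map $\sigma_1$ is increasing.
\item For $k\ge2$, the map $\sigma_k$ agrees with $\sigma_{k-1}$ outside $E_{k-1}\cup E_k$. It maps $E_{k-1}\setminus E_k$ increasingly onto $\sigma_{k-1}(E_k\setminus E_{k-1})$.
\end{itemize}

Within a year, the levels appear in the order $1,2,\dots,L,L,\dots,2,1$. It follows that \emph{two real blocks that are adjacent in the output are also adjacent in the input}. Between levels $k-1$ and $k$, this holds because $\sigma_{k-1}(l)=\sigma_k(l)$ whenever both are defined. In the middle of the year, the two seasons belong to the same row. Between two years, or just after the pilot, it holds because $\sigma_1$ is an increasing bijection.

A gap between two real blocks is copied from the input. Every other gap touches a synthetic season and is drawn from the estimated bridge $\tilde\beta_g$. This defines an amplifier $\A$.

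For $\mu\ge0$ and $x\in[0,1]$, let $\Lambda_\mu(x)=\Phi(\Phi^{-1}(x)+\mu)$. This is the power of the best test of level $x$ between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. It is increasing and concave in $x$.

\begin{lem}\label{step}
Let $m\le2m_*$ and $\mu=\bar m\sqrt{D/2}/J$. Uniformly over $\theta$ and over measurable functions $f$ with values in $[0,1]$,
\[
(\PP^J_\theta\A)(f)\le\Lambda_\mu\big(\PP^{J+m}_\theta(f)\big)+o(\mu).
\]
\end{lem}

\begin{proof}
The number $\mu$ is bounded and at least $1/J$. By concavity and the Cauchy--Schwarz inequality, $|\Lambda_\mu(x)-\Lambda_\mu(x')|\le C|x-x'|^{1/2}$. So negligible errors can be ignored. By Lemma \ref{ideal}, we may use the ideal laws for both records. By Jensen's inequality, we may condition on a pilot satisfying \eqref{pilot}.

Given the positions, the output levels are independent, with densities $\rho_i$. Given also the output blocks, the gaps are independent. A gap has law $\tilde\beta_g$ if it touches a synthetic season, and law $\beta_g$ otherwise. Indeed, the copied gaps keep their neighbours, and they were not used to make the synthetic rows.

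\emph{Replacing the estimated bridges.} Let $\mathbb Q_2$ be the law of the output. Define $\mathbb Q_1$ by using $\tilde\beta_g$ only for the gaps that touch a synthetic season of an odd level, and $\beta_g$ elsewhere. Define $\mathbb Q_0$ by using $\beta_g$ everywhere. We show that $\|\mathbb Q_2-\mathbb Q_1\|=o(\mu)$.

Condition on the positions and the rows of all odd levels, which have the same law in both cases. No gap touches two different even levels. So the variables whose law changes split into independent groups, each made of one even level and the gaps that touch it.

Fix such a group. As reference measure, draw the rows from $p^{\otimes N}$, and then the gaps from their conditional laws under $\mathbb Q_1$. These conditional laws do not depend on the positions at this level. The densities of the group under $\mathbb Q_1$ and $\mathbb Q_2$ are
\[
R=\avg_i\rho_i,\qquad R'=\avg_i\rho_i\prod_{g\in\mathcal G(i)}b_g .
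\]
Here $\mathcal G(i)$ is the set of at most $4m$ gaps that touch the positions in $i$. The factor $b_g$ is $d\tilde\beta_g/d\beta_g$, or $1$ if $g$ already has law $\tilde\beta_g$ under $\mathbb Q_1$. Given the rows, the $b_g$ are independent with mean $1$, and $|b_g-1|\le\delta$. Since $m\delta^2\to0$,
\begin{align*}
\E\big[(R'-R)^2\mid\text{rows}\big]
&\le\avg_{i,i'}\rho_i\rho_{i'}\big((1+\delta^2)^{|\mathcal G(i)\cap\mathcal G(i')|}-1\big)\\
&\le2\delta^2\sum_g\Big(\avg_i\rho_i\mathbf 1_{\{g\in\mathcal G(i)\}}\Big)^2\le16\,\delta^2\sum_{l=1}^N\omega_l^2 .
\end{align*}
The last step uses that a gap touches at most two rows and a row touches at most four gaps.

We also have $|R'-R|\le\Ot(J^{-1/2})R$. By Lemma \ref{level} and Chebyshev's inequality, $\PP(R<1/2)=\Ot(J^{-2})$. Splitting according to this event and using \eqref{bridge}, we get
\[
\E(\sqrt{R'}-\sqrt R)^2\le2\E(R'-R)^2+\Ot(J^{-3})\le\frac{C\delta^2m^2}{N}+\Ot(J^{-3})=o\Big(\frac{m^2w}{J^2}\Big).
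\]
Squared Hellinger distances are subadditive over independent groups, and $Lm^2w/J^2\le C\mu^2$. Hence $\|\mathbb Q_2-\mathbb Q_1\|=o(\mu)$. The same argument with the parities exchanged gives $\|\mathbb Q_1-\mathbb Q_0\|=o(\mu)$.

\emph{The Gaussian limit.} With respect to the ideal law of $J+m$ years, $\mathbb Q_0$ has density $\Pi=\prod_{k\le L}R_k$. The factors $R_k=1+U_k+U'_k$ are independent. By Lemma \ref{level},
\[
\sum_k\E U_k^2\le(1+o(1))\mu^2,\qquad\sum_k\E U_k'^2=o(\mu^2),\qquad\sum_k\E U_k^4=\Ot(TJ^{-4})=o(\mu^4).
\]
It suffices to prove the bound along sequences of parameters and pilots such that $\mu\to\mu_0$ and $\mu^{-2}\sum_k\E U_k^2\to\varsigma^2\le1$. By Lyapunov's theorem, $W=\mu^{-1}\sum_k(R_k-1)$ converges in law to $\mathcal N(0,\varsigma^2)$. It is bounded in $L^2$.

If $\mu_0=0$, orthogonality gives $\E(\Pi-1-\mu W)^2=O(\mu^4)$. Put $x=\E f$. By convergence in law and uniform integrability, $\E[fW]\le\Phi'(\Phi^{-1}(x))+o(1)$, uniformly in $f$. Therefore
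\[
\E[f\Pi]\le x+\mu\Phi'(\Phi^{-1}(x))+o(\mu)=\Lambda_\mu(x)+o(\mu).
\]

If $\mu_0>0$, the moment bounds give $\max_k|R_k-1|\to0$ and $\sum_k(R_k-1)^2\to\varsigma^2\mu_0^2$ in probability. So $\log\Pi$ converges in law to $\mathcal N(-\varsigma^2\mu_0^2/2,\varsigma^2\mu_0^2)$. Since $\Pi$ is bounded in $L^2$, the Neyman--Pearson lemma gives $\E[f\Pi]\le\Lambda_{\varsigma\mu_0}(x)+o(1)\le\Lambda_\mu(x)+o(1)$, uniformly in $f$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem \ref{main}}

Now let $m$ be as in the theorem. If $m<m_*$, we use one step of size $m$. Otherwise, we write $m$ as a sum of integers in $[m_*,2m_*]$ and apply the corresponding amplifiers $\A_1,\dots,\A_n$ in turn. Every intermediate record has $(1+o(1))J$ years, so Lemma \ref{step} applies uniformly to all steps, with shifts $\mu_1,\dots,\mu_n$. By \eqref{mbar}, their sum $\bar\mu$ satisfies
\[
\bar\mu\le\sqrt2\,\tau+o(1)\quad\text{in all cases},\qquad\bar\mu=\tau/\sqrt2+o(1)\quad\text{if }m\ge m_* .
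\]

Fix an event $E$ of the final space. Let $x_j$ be its probability when $\A_{j+1},\dots,\A_n$ are applied to a real record of the appropriate length. Thus $x_n=\PP^{J+m}_\theta(E)$, and $x_0$ is the probability of $E$ for our output. Lemma \ref{step} gives $x_{j-1}\le\Lambda_{\mu_j}(x_j)+o(\mu_j)$.

Fix $\epsilon\in(0,1)$, and set $y_n=\max(x_n,\epsilon)$ and $y_{j-1}=\Lambda_{\mu_j}(y_j)$. All $y_j$ lie in $[\epsilon,1]$. On this interval, $\Lambda_\mu$ has derivative at most $\exp(\mu|\Phi^{-1}(\epsilon)|)$. Hence
\[
(x_{j-1}-y_{j-1})_+\le e^{\mu_j|\Phi^{-1}(\epsilon)|}(x_j-y_j)_++o(\mu_j).
\]
Since $\bar\mu$ is bounded and $\Lambda_\mu\circ\Lambda_{\mu'}=\Lambda_{\mu+\mu'}$, we obtain $x_0\le\Lambda_{\bar\mu}(y_n)+o(1)$. The maximum of $\Lambda_{\bar\mu}(y)-y$ is $2\Phi(\bar\mu/2)-1$. So, uniformly in $E$ and $\theta$,
\[
x_0-x_n\le2\Phi(\bar\mu/2)-1+\epsilon+o(1).
\]
Letting $\epsilon\to0$ proves both upper bounds, with any $A_0$ such that $m_*\le\lambda^{A_0}$ eventually. For $\tau=\infty$ they are trivial.\qed

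\section{Optimality}\label{sec4}

\subsection{A product submodel}

We keep the seasons of Section \ref{prelim}, without a pilot. Fix an interior point $\theta^\circ$ of $\Theta$, and let $\pi^\circ$ be the stationary law of its transition matrix. Set $\theta_t=\theta^\circ$ in the gaps and on the first and last $2\ell$ days of each season. The other days are free. From now on, $d_k$ denotes the number of free parameters in season $k$. Then $d_k\asymp w$ and $\sum_{k\le2L}d_k=(1-o(1))D$.

Every season, and every window defining a bridge, is preceded by at least $\ell$ days with parameter $\theta^\circ$. Its initial hidden law therefore differs negligibly from $\pi^\circ$, whose entries are at least $\alpha$. By Lemma \ref{ideal}, up to a negligible error, a record is generated in two stages.
\begin{itemize}
\item All seasons of all years are drawn independently. Season $k$ starts from $\pi^\circ$, and its law depends only on its own free parameters. We call this the \emph{product experiment}.
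\item The gaps are filled using bridges that do not depend on the free parameters.
\end{itemize}
Given an amplifier for the SHMM, we can fill the gaps, apply it, and keep only the seasons. This yields an amplifier for the product experiment whose error is at most negligibly larger. If the first one only appends years, so does the second. It is thus enough to prove the lower bounds in the product experiment.

Fix a season, and let $\mathcal F$ be its Fisher information at $\theta^\circ$. Perturb its free parameters by a vector $v$ of norm $J^{-1/2}$. By \eqref{deriv}, its law moves by at most $(v^\top\mathcal Fv)^{1/2}+\Ot(1/J)=o(1)$ in total variation. We apply Lemma \ref{ident}. The columns of $O_t$ at $\theta^\circ$ are separated, so the relabelling is the identity on the days concerned. This gives
\[
|v|_\infty\le C(v^\top\mathcal Fv)^{1/2}+\Ot(1/J),
\]
and so the eigenvalues of $\mathcal F$ are at least $c/w$.

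We use $h=\mathcal F^{1/2}v$ as parameter. Let $p_h$ be the density of the season, and let $S$ now denote its score at $h=0$. Under $p_0$, the vector $S$ has identity covariance. For $|h|=\Ot(J^{-1/2})$, the parameter lies in $\Theta^T$, the first three derivatives of $\log p_h$ are $\Ot(1)$, and
\begin{equation}\label{lin}
p_h/p_0=1+h\cdot S+\Ot(1/J)\quad\text{uniformly}.
\end{equation}

\subsection{The posterior density}

Give the seasons independent priors $\mathcal N(0,(\lambda/J)I_{d_k})$, each conditioned on the ball of radius $\lambda^{A_1}/\sqrt J$. The constant $A_1$ is chosen in the next proof. Let $V_{k,j}$ be the logarithm of the posterior Lebesgue density for season $k$ after $j$ years, evaluated at the true parameter.

The change in $\E V_{k,j}$ from one year to the next is much smaller than the error of the Gaussian approximation to $V_{k,j}$. We therefore use this approximation for the fluctuations, and compute the increments directly.

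\begin{lem}\label{post}
Uniformly in $k$ and $J\le j\le J+m$,
\[
\Var V_{k,j}=\frac{d_k}2+o(1),\qquad\E(V_{k,j}-\E V_{k,j})^4=\Ot(1),\qquad\E(V_{k,j+1}-V_{k,j})=(1+o(1))\frac{d_k}{2J}.
\]
In addition, $\Var(V_{k,J+m}-V_{k,J})\le Cmd_k/J$.
\end{lem}

\begin{proof}
We drop the index $k$. Let $\Sigma_j$ be the sum of $S$ over the $j$ years, and put $j_+=j+J/\lambda$ and $\hat h=\Sigma_j/j_+$. By \eqref{lin}, the mean of $S$ under $p_h$ is $h+\Ot(1/J)$, and its covariance is $I+\Ot(J^{-1/2})$. Gaussian tail bounds and Hoeffding's inequality show that, outside an event of negligible probability:
\begin{itemize}
\item $|h|\le\lambda^2\sqrt{w/J}$ and $|\Sigma_j-jh|\le\lambda^C\sqrt J$, with $C$ independent of $A_1$;
\item the Hessian of the log-likelihood at $0$ is $-jI+\Ot(\sqrt J)$.
\end{itemize}
Choose $A_1$ so large that, on this event, $\mathcal N(\hat h,I/j_+)$ gives negligible mass to the complement of the prior ball.

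By Taylor's formula, on this event the log-likelihood ratio at $h'$ is $h'\cdot\Sigma_j-j|h'|^2/2+\Ot(J^{-1/2})$, uniformly on the ball. So the posterior density on the ball is $1+\Ot(J^{-1/2})$ times that of $\mathcal N(\hat h,I/j_+)$. In particular, the posterior mean is $\bar h=\hat h+\Ot(1/J)$, and
\[
V_j=\frac d2\log\frac{j_+}{2\pi}-\frac{|W|^2}2+\Ot(J^{-1/2}),\qquad
W:=\sqrt{j_+}\,(h-\hat h)=\frac{(J/\lambda)h-(\Sigma_j-jh)}{\sqrt{j_+}} .
\]
We always have $|V_j|=\Ot(\sqrt J)$, so the exceptional event contributes negligibly to the moments.

Given $h$, the vector $(\Sigma_j-jh)/\sqrt j$ is a normalized sum of independent vectors bounded by $\Ot(1)$. Its moments of order at most four are those of $\mathcal N(0,I)$, up to $\Ot(J^{-1/2})$. The vector $(J/\lambda)h$ has the moments of $\mathcal N(0,(J/\lambda)I)$, up to negligible errors. Hence the moments of $W$ of order at most four are those of $\mathcal N(0,I)$, up to $\Ot(J^{-1/2})$. Also $\E|W|^8=\Ot(1)$. This proves the first two statements. It also gives
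\[
\E|h-\bar h|^2=d/j_++\Ot(J^{-3/2})=(1+o(1))\,d/J .
\]

Let $\bar p$ be the posterior predictive density after $j$ years. By Bayes' formula, $V_{j+1}-V_j$ is $\log(p_h/\bar p)$ evaluated at year $j+1$. By \eqref{lin}, $p_h/\bar p=1+(h-\bar h)\cdot S+\Ot(1/J)$. Given $h$ and the first $j$ years, the increment therefore has
\[
\text{mean }\tfrac12|h-\bar h|^2+\Ot(J^{-3/2})\qquad\text{and second moment }|h-\bar h|^2+\Ot(J^{-3/2}).
\]
The third statement follows. Finally, $V_{J+m}-V_J$ is the sum of a martingale with variance $O(md/J)$ and of conditional means bounded in total by $\Ot(m/J)$. Since $m/J=O(T^{-1/2})$, the square of the latter bound is $o(md/J)$.
\end{proof}

\subsection{Proof of the lower bounds}

Let $h$ now denote the parameter of all the seasons. Let $\varpi_j(h\mid\cdot)$ be its posterior density after $j$ years, and let $V_j=\sum_kV_{k,j}$ be the logarithm of this density at the true parameter. The terms of this sum are independent. The error of an amplifier is at least the total variation distance between the joint laws of $(h,\text{output})$ and $(h,\text{real record})$.

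\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Suppose first that $\tau<\infty$. By Lemma \ref{post} and Lyapunov's theorem, $(V_j-\E V_j)/\sqrt{D/2}$ converges in law to $\mathcal N(0,1)$ for $j=J$ and for $j=J+m$. Moreover,
\[
\frac{\E V_{J+m}-\E V_J}{\sqrt{D/2}}=(1+o(1))\frac{mD}{2J\sqrt{D/2}}\longrightarrow\frac\tau{\sqrt2}.
\]
Let $z$ be the midpoint of the two means, let $t=D^{1/4}$, and consider the event
\[
E=\{(h,y):\varpi_{J+m}(h\mid y)\ge e^{z+t}\}.
\]
For a real record, $E$ has probability $\PP(V_{J+m}\ge z+t)\to\Phi(\tau/\sqrt8)$.

For every $y$, the section of $E$ at $y$ has Lebesgue measure at most $e^{-z-t}$. Given the input and the output of an amplifier, $h$ still has density $\varpi_J$. Splitting according to whether $\varpi_J>e^z$, we see that the probability of $E$ for the output is at most
\[
\PP(V_J>z)+e^ze^{-z-t}\longrightarrow\Phi(-\tau/\sqrt8).
\]
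The difference of the two limits is $G(\tau)$.

Now let $\tau=\infty$, and fix $\tau'\in(0,\infty)$. Put $m'=\lceil\tau'J/\sqrt D\rceil$ and $J'=\lfloor m'\sqrt D/\tau'\rfloor$. Eventually $m'\le m$ and $J\le J'\le J+\sqrt D/\tau'$, and $(J',m')$ satisfies \eqref{regime} with limit $\tau'$. Discarding years shows that $\varepsilon_T(J,m)\ge\varepsilon_T(J,m')$. Use the product experiment built for $J'$; the reduction to it also holds for shorter records. Its years are independent. So an amplifier from $J$ to $J+m'$ years gives one from $J'$ to $J'+m'$ years with the same error, by setting $J'-J$ years aside. Hence $\liminf\varepsilon_T(J,m)\ge G(\tau')$, and we let $\tau'\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{append}]
For a record $y$ of $J+m$ years whose first $J$ years are $y'$, put
\[
\Delta(h,y)=\log\varpi_{J+m}(h\mid y)-\log\varpi_J(h\mid y').
\]
For a real record, Lemma \ref{post} shows that $\Delta$ has mean $(1+o(1))mD/(2J)$ and variance $O(mD/J)$. Hence $\Delta\ge mD/(4J)$ with probability tending to one.

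For the output of an appending amplifier, $y'$ is the input, so $h$ has conditional density $\varpi_J(\cdot\mid y')$ given $y$. Thus $\E e^\Delta\le1$, and the same event has probability at most $e^{-mD/(4J)}\to0$.
\end{proof}

\section{Conclusion}

Under (A1)--(A3) and in the regime \eqref{regime}, the number of years that can be added to a seasonal record is governed by $m\sqrt{qT}/J$. Once $m$ exceeds a power of $\log(JT)$, the minimax error, and therefore the value of $m$ further years of observation, has the same limit as in the Gaussian location model. Simulating and appending years cannot reach this limit.

The results are asymptotic, and we have not tried to reduce the logarithmic scales in the construction. The exact limit for bounded $m$ remains open. Our upper bounds also apply to submodels of $\Theta^T$, such as those with trigonometric seasonal curves. These have fewer parameters, and their optimal error is not determined here.

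\end{document}
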